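# A converse to Goldstone's theorem for ergodic deep networks with bounded gradient moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Iqbal et al. proposed that a spontaneously broken continuous symmetry lets a deep network carry information without fine-tuning. We prove a converse. Consider a network of fixed width with bounded activations and independent, identically distributed Lipschitz layers. Assume that a single input evolves ergodically. Assume also that, for some $p>1$, the $p$-th moment of the Jacobian stays bounded in depth, both on average over inputs and locally off a closed null set. No symmetry is assumed. We show that the depth-averaged distances between inputs converge to distances in a connected homogeneous space $G/H$ of a compact Lie group, possibly a point, and that $\pi_j(G/H)=0$ for $j\le p-1$. Every such space occurs.

For capsule networks with dense random weights, an analytic activation and full-rank states, a nontrivial $G/H$ forces a continuous equivariance of a linear projection of the activation, and forces $p<4$. With Gaussian weights, the $U(1)$ model of Iqbal et al. has unbounded mean-square gradients throughout its broken phase. A quaternionic version with suitable non-centered Gaussian weights attains every $p<4$.

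## 1 Motivation

A deep network should keep its inputs distinguishable without making its gradients large. For generic random layers these demands conflict, and the usual compromise is to tune the weights to the edge of chaos [2, 3]. Iqbal et al. [1] found another option. If the layers commute with a continuous group and the activations do not vanish, then the position along a group orbit passes through every layer.

This leaves two questions. Is symmetry one mechanism among many, or is it forced? And which groups work? Equivariance protects one component of the Jacobian, but it does not control the others.

We answer both questions for ergodic random networks of fixed width. Bounded gradient moments force whatever survives to be a point of a homogeneous space. The topology of that space determines which moments can be bounded.

### 1.1 Goldstone modes and defects in physics

When a symmetry $G$ breaks to a subgroup $H$, the vacua form the manifold $G/H$. Motion along this manifold gives the Goldstone modes, and its homotopy groups classify defects [5]. Physicists generally attribute slow modes that need no tuning to either a broken symmetry or a conservation law [4].

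A simple example shows why defects matter for gradients. Suppose that a network eventually retains only the direction $z/|z|$ of a vector $z\in\mathbb R^k$. The gradient of this map has size $1/|z|$, so its $p$-th power is integrable exactly when $p<k$. Because $\pi_{k-1}(S^{k-1})\ne0$, the singularity can be moved but cannot be removed. We will show that an obstruction of this kind is always present.

### 1.2 Prior work

The conflict between memory and stable gradients goes back to [7], and gradient moments at finite width were studied in [6]. Both [1] and [8] derive protected directions from an assumed symmetry. Park, Ságodi and Sokół [9] conjectured that quasi-periodic attractors are the only robust autonomous dynamics with persistent gradients. Our layers are random, and we do not assume structural stability. A different converse, from end-to-end to layerwise equivariance, appears in [10].

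The closest mathematical precedents are the descriptions of isometric systems and isometric extensions by compact groups [11, 12]. For random diffeomorphisms, negative Lyapunov exponents give atomic sample measures [13], and degenerate exponents give invariant geometric structures [14]. On the circle there is a classification into synchronizing and rotational behavior [15]. Our layers need not be invertible, and we also determine which spaces can occur.

We borrow the distance-matrix method of Gromov and Vershik [16]. Our Lemmas 7 and 8 adapt ideas of Berestovskii [17] and of Pansu and Semmes [18]. The topological obstruction extends the phaseless sets of limit cycles studied by Winfree and Guckenheimer [19], using tools from the theory of Sobolev maps [20, 21]. Quaternionic weights have been used in networks for other purposes [25].

## 2 Model and theoretical description

### 2.1 Random layers

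Activations lie in a compact convex set $\Omega\subset\mathbb R^N$ with nonempty interior. The layers $f_l:\Omega\to\Omega$, $l\in\mathbb Z$, are independent and identically distributed Lipschitz maps. This covers feedforward networks at initialization and recurrent networks driven by independent, identically distributed tokens. Write
$$F_L=f_L\circ\cdots\circ f_1,\qquad J_L(x)=\limsup_{y\to x}\frac{|F_Ly-F_Lx|}{|y-x|}.$$
At interior points where $F_L$ is differentiable, $J_L$ is the norm of its Jacobian.

An equivariant network has exceptional inputs, such as the origin. We therefore fix a relatively open set $U\subset\Omega$ of full Lebesgue measure such that, for each $x\in U$, $f_1(x)\in U$ almost surely. We make two assumptions.

- The network is **ergodic** if there is a probability measure $\nu$ with $\nu(U)=1$ such that, for every $x\in U$, the average of the laws of $F_0x,\dots,F_{L-1}x$ converges weakly to $\nu$.
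- The network is **$p$-stable** if $\sup_L\mathbb E J_L(x)^p$ is locally bounded on $U$ and
$$\sup_L\int_\Omega \mathbb E J_L(x)^p\,dx<\infty. \tag{1}$$

Ergodicity expresses the absence of conservation laws. For a $p$-stable network with $U=\Omega$, it holds exactly when every continuous $q$ with $\mathbb E q(f_1x)=q(x)$ is constant. Indeed, the expected depth averages of a Lipschitz observable are equicontinuous, and each of their limits is such a $q$.

Ergodicity concerns one input, averaged over the weights. It still allows a given realization of the network to keep two inputs apart forever.

### 2.2 What survives at infinite depth

We say that the network **transmits** a compact metric space $(M,d)$ if there are random codes $\Phi(x)\in M$, $x\in U$, such that
$$\frac1L\sum_{l<L}|F_lx-F_ly|^p\longrightarrow d\big(\Phi(x),\Phi(y)\big)^p\quad\text{in }L^1, \tag{2}$$
and the codes of any countable dense subset of $U$ are almost surely dense in $M$. These conditions determine $M$ up to isometry. The network **collapses** if $M$ is a point.

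**Theorem 1.** *Let $p>1$, and let the network be ergodic and $p$-stable.*

*(a) It transmits a connected homogeneous space $M=G/H$ of a compact Lie group, with $\dim M\le N$. The metric $d$ is $G$-invariant and bi-Lipschitz equivalent to a Riemannian metric.*

*(b) There is a stationary family of random trajectories $S_l(\xi)\in U$, indexed by $\xi\in M$, such that for each $\xi,\xi'$, almost surely,*
$$S_l(\xi)=f_l(S_{l-1}(\xi)),\qquad \Phi(S_0(\xi))=\xi,$$
*and $\mathbb E|S_l(\xi)-S_l(\xi')|^p=d(\xi,\xi')^p$. The joint law of the layers and these trajectories is invariant under $\xi\mapsto g\xi$ for $g\in G$.*

*(c) $\pi_j(M)=0$ for $1\le j\le p-1$.*

*Conversely, every connected homogeneous space of a compact Lie group that satisfies (c) is transmitted, with some invariant metric, by an ergodic $p$-stable network.*

The proof is in Appendices A and B. We call the trajectories in (b) **vacua**. Their statistics are symmetric under $G$, and each input selects one of them. In this sense the network breaks a symmetry that was never imposed on its layers.

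Part (c) restricts that symmetry:

1. If $p\ge2$ and the network does not collapse, then $M$ is simply connected, so **$G$ must be non-abelian**. A phase alone cannot be transmitted with bounded mean-square gradients.
2. If the network does not collapse, then $\dim M\ge\lfloor p\rfloor$, by the Hurewicz theorem. Hence every ergodic network that is $p$-stable for some $p\ge N+1$ collapses.

The idea of the proof is that the expected depth-averaged distance between two inputs gives a bounded martingale. A stationary martingale is constant, so the layers act isometrically on their attractor. Ergodicity then makes all points of the attractor equivalent. Finally, a sphere of vacua bounds a ball of inputs in $\Omega$. The gradient bound makes the codes of those inputs regular enough to contract the sphere inside $M$.

## 3 Networks with dense weights

We now ask when the group must be visible in the architecture. Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. A state is a matrix $X\in\mathbb F^{n\times k}$ whose $n$ rows are capsules, and a layer is
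$$f(X)=\phi(WX),\qquad W\in\mathbb F^{n\times n}, \tag{3}$$
where $\phi:\mathbb F^k\to\mathbb F^k$ acts on each row. We take $\Omega$ to be a product of closed balls containing the range of $\phi$, and $U$ to be its matrices of rank $k$. We assume $n\ge2k$ throughout. Scalars act on rows from the left.

**Theorem 2.** *Let $\phi$ be bounded and real-analytic, with values that span $\mathbb F^k$. Let $W$ have an everywhere positive density. Suppose that the network (3) is ergodic, is $p$-stable for some $p>1$, and does not collapse.*

*Then there are a surjective linear map $\Pi:\mathbb F^k\to\mathbb F^{k'}$ and a nontrivial compact connected group $\Gamma\subset GL_{k'}(\mathbb F)$ such that each $\gamma\in\Gamma$ has some $A\in GL_k(\mathbb F)$ with*
$$\Pi\phi(zA)=\big(\Pi\phi(z)\big)\gamma\qquad\text{for all }z. \tag{4}$$
*Moreover, $M$ is homeomorphic to $\Gamma$, and $p<4$.*

In this class, continuous equivariance is therefore necessary. The projection $\Pi$ allows for components that carry no lasting information.

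**Radial activations.** Take $\phi(z)=z\tanh|z|/|z|$ and $W=\bar W+\eta\,\Xi$. Here $\bar W$ is any fixed matrix, $\eta>0$, and $\Xi$ has independent standard Gaussian entries. The $U(1)$ model of [1] has $(\mathbb F,k)=(\mathbb C,1)$, and its $O(k)$ model has $\mathbb F=\mathbb R$. We say that the symmetry is **completely broken** if there is a stationary law on $U$.

**Corollary.** *Suppose that the symmetry of this Gaussian radial network is completely broken. Then (1) fails*

- *for every $p>1$ if $\mathbb F=\mathbb R$;*
- *for every $p\ge2$ if $\mathbb F=\mathbb C$;*
- *for every $p\ge4$ if $\mathbb F=\mathbb H$.*

The complex and quaternionic thresholds are sharp.

**Theorem 3.** *Take the Gaussian radial network with $k=1$, $n\ge2$ and $\bar W=\frac\lambda n\mathbf 1\mathbf 1^{\mathsf T}$. Let $\mathbb F=\mathbb C$ or $\mathbb H$, put $r=\dim_{\mathbb R}\mathbb F$, and fix $1<p<r$. For all sufficiently large $\lambda$, and then all sufficiently small $\eta>0$, the network is ergodic and $p$-stable, and it transmits $S^{r-1}$.*

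Replacing complex capsules by quaternionic ones thus gives bounded mean-square gradients at every depth, without collapse and without tuning to a critical point. The proofs are in Appendices C and D.

## 4 Conclusion

For ergodic random networks with bounded gradient moments, the Goldstone mechanism accounts for everything that survives in the sense of (2). The possible Goldstone manifolds are exactly those of Theorem 1.

**Topological defects.** Iqbal et al. observed vortices in the hidden states of a convolutional network and asked what they do. The defects found here have a different role. They lie in the space of inputs, even when the architecture has no spatial structure, and they limit the moments of the gradient.

**Limitations.** The width is fixed, the activations are bounded, and the layers are independent and identically distributed. We prove nothing about training. Collapse refers to the averages in (2), and we do not claim that it forces pointwise gradients to vanish. The group in Theorem 1 acts on the vacua and need not commute with the layers on all of $\Omega$. Section 3 does not cover states of deficient rank.

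## A Construction of the vacua

Assume the hypotheses of Theorem 1. The *future* means the layers $f_l$ with $l\ge1$. The *past* means the other layers, together with any auxiliary randomness independent of the future. All random fields below are continuous in probability, and we use jointly measurable versions.

### A.1 A conserved distance

Call a random pair $(X,Y)\in U^2$ *stationary* if it is independent of the future and has the same law as $(f_1X,f_1Y)$.

**Lemma 1.** *There is a bounded continuous pseudometric $D$ on $U$, with $D(x,y)\le C_K|x-y|$ on each compact $K\subset U$, such that:*

*(i) $D(F_lx,F_ly)^p$ is a martingale, and the left side of (2) converges in $L^1$ to its limit.*

*(ii) Every stationary pair satisfies $D(f_1X,f_1Y)=D(X,Y)$ almost surely, and $\mathbb E|X-Y|^p=\mathbb E D(X,Y)^p$.*

*Proof.* Let $P$ be the transition operator for pairs. Put $\psi(x,y)=|x-y|^p$ and $\psi_L=L^{-1}\sum_{l<L}P^l\psi$. By Minkowski's inequality, each $\psi_L^{1/p}$ is a pseudometric. Integrating $J_l$ along segments bounds it locally by $C|x-y|$, uniformly in $L$. A subsequence therefore converges locally uniformly to a pseudometric $D$ with the stated bound. Since $P\psi_L-\psi_L=O(1/L)$, we have $PD^p=D^p$.

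Fix an index $L'$ in this subsequence and write
$$\psi-D^p=(\psi-\psi_{L'})+(\psi_{L'}-D^p).$$
The first term equals $(I-P)\chi$ for a bounded $\chi$. Along a trajectory, its sum is a martingale with bounded increments plus a bounded term. Its averages therefore tend to zero in $L^1$.

The second term is bounded uniformly in $L'$, and is uniformly small on $K\times K$ when $L'$ is large. By ergodicity, we can choose $K$ so that the limiting expected fraction of layers spent outside $K$ is arbitrarily small. This proves (i).

For a stationary pair, the martingale has constant second moment, so its increments vanish. Taking expectations in (i) gives the last identity. ∎

### A.2 The attractor is homogeneous

The one-point transition operator preserves $C(\Omega)$, so $\nu$ is stationary. It is the only stationary law on $U$. Hence the two-sided stationary chain $(f_l,x_l)$, with $x_l=f_l(x_{l-1})$, is ergodic.

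Let $\mu_l$ be the law of $x_l$ given all the layers. By martingale convergence,
$$\mu_l=\lim_{i\to\infty}(f_l\circ\cdots\circ f_{l-i})_*\nu,\qquad (f_{l+1})_*\mu_l=\mu_{l+1}.$$
Identify points of $U$ at $D$-distance zero and complete the resulting metric space. Write $[x]$ for the class of $x$. Let $M_l$ be the support of the image of $\mu_l$, equipped with that measure.

**Lemma 2.** *The layer $f_l$ agrees $\mu_{l-1}$-almost everywhere with a measure-preserving isometry $\hat f_l:M_{l-1}\to M_l$. Almost surely, every $M_l$ is isomorphic to one deterministic compact space $(M,d,m)$. The compact group $G$ of measure-preserving isometries of $M$ acts transitively.*

*Proof.* Two independent samples from $\mu_0$ form a stationary pair. By Lemma 1, $f_1$ therefore preserves all distances in an infinite independent sample from $\mu_0$.

Such a sample is dense in $M_0$, and its empirical measures converge. Its image is an independent sample from $\mu_1$. The correspondence between the two samples extends to $\hat f_1$. It agrees with $f_1$ at a further typical point, because distances to a dense set determine a point.

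Now condition on the layers and on $x_0$. Consider the law of the infinite distance matrix formed by $x_0$ and an independent sample from $\mu_0$. This law is unchanged by a shift in depth, so by ergodicity it is deterministic.

Two pointed spaces with the same matrix law are isomorphic: couple their samples to have equal matrices and extend as above. Thus almost all the pointed spaces $(M_0,[x_0])$ are isomorphic to one pointed space $(M,o)$. In particular, the orbit $Go$ has full measure.

Balls of a given radius centered on this orbit all have the same positive mass. The orbit is therefore totally bounded. It is also dense, so $M$ is compact. Hence $G$ is compact, and $Go=M$. ∎

Given the layers, choose an isomorphism $\iota_0:M\to M_0$ uniformly, using Haar measure on $G$. This choice is independent of the future. Define the other $\iota_l$ by $\iota_l=\hat f_l\circ\iota_{l-1}$. The sequence $(f_l,\iota_l)$ is stationary, and its law is unchanged by $\iota_l\mapsto\iota_l\circ g$.

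### A.3 Vacua and codes

**Lemma 3.** *There is a stationary family $S_l(\xi)$, whose joint law with the layers is $G$-invariant, such that*
$$[S_l(\xi)]=\iota_l\xi,\qquad S_l(\xi)=f_l(S_{l-1}(\xi)),\qquad \|S_l(\xi)-S_l(\xi')\|_p=d(\xi,\xi').$$
*The variable $S_0(\xi)$ is determined by the past and has law $\nu$. A $\mu_0$-typical point is determined by its class.*

*Proof.* Sample $y_\epsilon(\xi)$ from $\mu_0$, conditioned on the $D$-ball of radius $\epsilon$ about $\iota_0\xi$. By Lemma 2, $f_1$ carries this conditional law to the corresponding law at depth one. Any two conditionally independent samples of this kind therefore form a stationary pair. Lemma 1 gives
$$\Big|\,\|y_\epsilon(\xi)-y'_{\epsilon'}(\xi')\|_p-d(\xi,\xi')\Big|\le\epsilon+\epsilon'.$$

Take $\xi'=\xi$. By conditional Jensen, the barycenters of these conditional laws are Cauchy in $L^p$. Call their limit $S_0(\xi)$. The same inequality gives $\|y_\epsilon(\xi)-S_0(\xi)\|_p\le\epsilon$.

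All balls of radius $\epsilon$ have equal mass, and $\iota_0\xi$ is uniform. Hence $y_\epsilon(\xi)$ has law $\nu$, and so does $S_0(\xi)$. In particular, $S_0(\xi)\in U$. Define $S_l$ by shifting. The three identities follow by letting $\epsilon\to0$, and the invariances are inherited from $(f_l,\iota_l)$.

Finally, let $\xi$ be independent with law $m$. Given the layers and $\iota_0$, the point $y_\epsilon(\xi)$ has law $\mu_0$, and hence so does $S_0(\xi)$. Thus $x=S_0(\iota_0^{-1}[x])$ for $\mu_0$-almost every $x$. ∎

**Lemma 4.** *For each $x\in U$, fixed or determined by the past, there is a random $\Phi(x)\in M$ with $D([F_lx],\iota_l\Phi(x))\to0$ almost surely. With these codes the network transmits $M$, and $\Phi(S_0(\xi))=\xi$.*

*Proof.* First fix $x$. By Lemmas 1 and 3, $D([F_lx],\iota_l\xi)$ converges almost surely for each $\xi$ in a countable dense set. These functions of $\xi$ are $1$-Lipschitz, so they converge uniformly on $M$. We show that the limit has a zero.

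Given $\epsilon>0$, approximate the random compact set $M_0$ by a compact set $M'(f_{-i+1},\dots,f_0)$ that depends on finitely many layers, with expected Hausdorff error at most $\epsilon$. The function
$$q(y)=\mathbb E\operatorname{dist}\big([F_iy],M'(f_1,\dots,f_i)\big)$$
is bounded and continuous on $U$, and $\int q\,d\nu\le\epsilon$. Independence of the layers gives
$$\mathbb E\operatorname{dist}([F_lx],M_l)\le\mathbb E q(F_{l-i}x)+\epsilon.$$
Averaging in $l$ and using ergodicity, we find that the minimum of the limit has expectation at most $2\epsilon$. So the limit has a zero $\Phi(x)$, which is unique by the triangle inequality.

The martingale property gives
$$\mathbb E\big[\lim_l D(F_lx,F_ly)^p\,\big|\,\text{past}\big]=D(x,y)^p. \tag{5}$$
Approximation from a countable dense set now extends the construction to points determined by the past. The limit in (5) is $d(\Phi(x),\Phi(y))^p$, so Lemma 1 gives (2). Clearly $\Phi(S_0(\xi))=\xi$. Applying (5) to points near $S_0(\xi)$ shows that the codes of a countable dense set are dense. ∎

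## B Geometry and topology of the vacua

### B.1 Filling a sphere

Let $B$ be the unit ball of $\mathbb R^{j+1}$.

**Lemma 5.** *Let $0\le j\le p-1$, and let $w:S^j\to(M,d)$ be Lipschitz. There are a random map $u:B\to M$, equal to $w(z/|z|)$ for $|z|\ge1/2$, and an event $\mathcal E$ of positive probability, such that*
$$\mathbb E\Big[1_{\mathcal E}\int_{|z|<0.9}d\big(u(z+h),u(z)\big)^p\,dz\Big]\le C|h|^p\qquad(|h|<0.1). \tag{6}$$

*Proof.* **Lifting the sphere.** Put $\tau_l=S_l\circ w$. By Lemma 3, its difference quotients are bounded in $L^p$. It therefore has a version with $\mathbb E\|\tau_l\|_{W^{1,p}}^p<\infty$. Since $p>j$, this version is $\alpha$-Hölder for some $\alpha>0$. Its Hölder constants $H_l$ are integrable and identically distributed, and $\tau_l=F_l\circ\tau_0$. For $j=0$ these statements are trivial.

**Every lifted point enters $U$.** Put $\chi(x)=\min(1,\operatorname{dist}(x,\Omega\setminus U))$. For $\theta$ in a countable dense set, the ergodic theorem shows that the depth average of $\chi(\tau_l(\theta))$ tends to $\int\chi\,d\nu>0$.

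If some $\theta_*$ had $\tau_l(\theta_*)\notin U$ for all $l\ge0$, then
$$\int\chi\,d\nu\le|\theta-\theta_*|^\alpha\liminf_L\frac1L\sum_{l<L}H_l.$$
The last factor is finite almost surely, by Fatou's lemma. Letting $\theta\to\theta_*$ gives a contradiction.

By compactness, there are deterministic $n$, $\Lambda\ge1$, $t_0>0$ and a compact $K\subset U$ for which the following event $\mathcal E$ has positive probability:

- $\|\tau_0\|_{W^{1,p}}$ and the Lipschitz constants of $f_1,\dots,f_n$ are at most $\Lambda$;
- every point of $\Omega$ within $t_0\operatorname{diam}\Omega$ of $\tau_0(S^j)$ lies in $F_l^{-1}(K)$ for some $0\le l\le n$.

**Coning off.** Choose $a$ uniformly in $\Omega$, independently of everything else. Let $t:B\to[0,1]$ be Lipschitz, equal to $1$ for $|z|\le1/4$ and to $0$ for $|z|\ge1/2$. Define
$$c(z)=(1-t(z))\,\tau_0(z/|z|)+t(z)\,a,\qquad I_L=\int_B J_L(c(z))^p|\nabla c(z)|^p\,dz.$$
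Then $|\nabla c|\le C(1+|\nabla\tau_0|)$. We claim that $\sup_L\mathbb E[1_{\mathcal E}I_L]<\infty$.

Where $t(z)\ge t_0$, the point $c(z)$ has density at most $Ct_0^{-N}$ given $\tau_0$. Assumption (1) bounds this part of the integral.

Where $t(z)<t_0$, split according to an index $l\le n$ with $F_lc(z)\in K$. Keep only the conditions of $\mathcal E$ that bound $\tau_0$ and $f_1,\dots,f_l$, and then condition on these variables and on $a$. The first $l$ layers contribute at most $\Lambda^{lp}$. The remaining layers contribute at most $\sup_{i,\,x\in K}\mathbb E J_i(x)^p$. For $L<n$, simply use $J_L\le\Lambda^n$. This proves the claim.

For each $z$, we have $c(z)\in U$ almost surely, so we can put $u=\Phi\circ c$. It has the required values for $|z|\ge1/2$. Moreover,
$$\int_{|z|<0.9}|F_lc(z+h)-F_lc(z)|^p\,dz\le|h|^pI_l.$$
Averaging over $l$ and applying (2) gives (6). ∎

The case $j=0$ shows that **$M$ is connected**. Otherwise, split $M$ into two parts at positive distance and put $w(\pm1)$ in different parts. The integral in (6) is then at least a positive constant times $|h|$, which contradicts $p>1$.

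### B.2 The group is a Lie group

**Lemma 6.** *Small balls of radius $\epsilon$ in $M$ have mass at least $c\epsilon^N$. Any two sufficiently close points $\xi,\xi'$ are joined by a curve of length at most $Cd(\xi,\xi')$.*

*Proof.* Choose a compact $K\subset U$ with $\nu(K)\ge3/4$. By Lemma 1, it is covered by $C\epsilon^{-N}$ sets of $D$-diameter less than $\epsilon$. With positive probability $\mu_0(K)\ge1/2$, and then one of these sets has mass at least $c\epsilon^N$. Homogeneity gives the first assertion.

Put $\delta=d(\xi,\xi')$. By Markov's inequality, with probability at least $1/4$ we have both $S_0(\xi)\in K$ and $|S_0(\xi)-S_0(\xi')|\le2\delta$. For small $\delta$, the segment between these points then lies in a fixed compact subset of $U$.

Divide the segment into $n$ equal parts and apply $\Phi$. By (5), some realization gives a chain $\xi=\xi_0,\dots,\xi_n=\xi'$ with
$$\sum_i d(\xi_i,\xi_{i+1})^p\le n(C\delta/n)^p.$$
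By Hölder's inequality, this chain has length at most $C\delta$, and $d(\xi_i,\xi_{i'})\le C\delta(|i-i'|/n)^{1-1/p}$. Arzelà–Ascoli gives the required curve as $n\to\infty$. ∎

We also use the following fact. On a connected homogeneous space of a compact Lie group, a continuous invariant metric dominates a multiple of the Riemannian one. To see this, choose a normal homogeneous Riemannian metric, whose unit-speed geodesics from $o$ are the curves $e^{tX}o$. Invariance gives
$$d(o,e^{ntX}o)\le n\,d(o,e^{tX}o).$$
Choose $n$ so that $nt$ lies between one half of the injectivity radius and that radius. The left side is then bounded below, so $d(o,e^{tX}o)\ge ct$.

**Lemma 7.** *$G$ is a Lie group, and $\dim M\le N$.*

*Proof.* By Peter–Weyl, there are decreasing closed normal subgroups $Q_i$ with trivial intersection such that each $G/Q_i$ is a Lie group. Each orbit space $M/Q_i$ is a connected homogeneous manifold with an invariant quotient metric.

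The preceding fact and the mass bound in Lemma 6 give $\dim(M/Q_i)\le N$. The dimensions therefore stabilize at some index $i_0$. For $i\ge i_0$, the map $M/Q_i\to M/Q_{i_0}$ is a covering.

Take two sufficiently close points of $M$ in the same $Q_{i_0}$-orbit. The short curve between them projects to a contractible loop in $M/Q_{i_0}$. Its lift to every $M/Q_i$ is closed, so the two points coincide.

The diameters of the $Q_i$-orbits tend to zero. These orbits are therefore single points for large $i$. Since $G$ acts faithfully, $Q_i$ is then trivial. ∎

### B.3 The metric is equivalent to a Riemannian one

**Lemma 8.** *The metric $d$ is bounded above by a multiple of the Riemannian metric.*

*Proof.* Let $H$ be the stabilizer of $o$. The function $\ell(g)=d(o,go)$ is continuous and subadditive. Let $V$ be the set of $X\in\mathfrak g$ with $\ell(e^{tX})=O(|t|)$.

Suppose that $t_i\downarrow0$, $X_i\to X$ and $\ell(e^{t_iX_i})\le Ct_i$. Taking powers of order $\lfloor t/t_i\rfloor$ shows that $X\in V$. Applied to $e^{tX}e^{tY}$, this shows that $V$ is a linear subspace. It contains $\mathfrak h$ and is invariant under $H$, so it defines an invariant distribution $\mathcal V\subset TM$.

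A $d$-Lipschitz curve is Lipschitz for the Riemannian metric. By the same observation, it is tangent to $\mathcal V$ almost everywhere.

We show that $V$ is a subalgebra. By Lemma 3, the rule $T_gS_0(\xi)=S_0(g\xi)$ defines a strongly continuous isometric representation of $G$ on a closed subspace of $L^p$. With $v=S_0(o)$, we have $\ell(g)=\|T_gv-v\|_p$.

For $X\in V$, the curve $T_{e^{tX}}v$ is Lipschitz in a reflexive space. It is therefore differentiable somewhere and, by the group law, everywhere. Write $v_X$ for its derivative at zero. For $X,Y\in V$ and $g_t=e^{tX}e^{tY}e^{-tX}e^{-tY}$, telescoping gives
$$T_{g_t}v-v=t(v_X+v_Y-v_X-v_Y)+o(t)=o(t).$$

By Lemma 6, a curve of length $o(t)$ joins the base point to its image under $g_t$. This curve is tangent to $\mathcal V$. In a chart, its displacement transverse to the initial plane of $\mathcal V$ is at most a constant times its squared length, which is $o(t^2)$. But $g_t=\exp(t^2[X,Y]+O(t^3))$. Hence $[X,Y]\in V$.

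Thus $\mathcal V$ is integrable, and short curves tangent to it stay in one local leaf. By Lemma 6, such curves reach a whole neighborhood of the base point. So $V=\mathfrak g$. Writing elements near the identity as products $\prod_i e^{t_iX_i}$ over a basis gives the bound. ∎

### B.4 Proof of Theorem 1

Parts (a) and (b) are now proved. For (c), let $1\le j\le p-1$ and let $w:S^j\to M$ be smooth. By Lemma 8 it is $d$-Lipschitz, so Lemma 5 applies.

Embed $M$ in a Euclidean space. By (6), some realization of $u$ belongs to $W^{1,p}\subset W^{1,j+1}$ on the ball of radius $0.9$. We use the argument of Schoen and Uhlenbeck [20]. In dimension $j+1$, Poincaré's inequality bounds the distance from a mollification $u_\epsilon(z)$ to $M$ by
$$C\|\nabla u\|_{L^{j+1}(B(z,\epsilon))}.$$
This tends to zero uniformly for $|z|\le3/4$. Projecting $u_\epsilon$ to $M$ gives a continuous map of that ball, with boundary values uniformly close to $w$. So $w$ is null-homotopic.

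**The converse.** Let $M=G/H$ be connected and satisfy (c), and put $e=\lfloor p\rfloor+1>p$. Realize $M$ as an orbit of an orthogonal representation of $G$ on $\mathbb R^N$, with $N\ge e$ [26]. Let $\Omega$ be a closed ball about the origin that contains $M$.

We use the retraction of Hardt and Lin ([21, Lemma 6.1], in the form of [22, Lemma 2.2]). Suppose that a compact submanifold $M$ of a cube is connected and has $\pi_j(M)=0$ for $1\le j\le e-2$. Then there is a closed set $Z$, disjoint from $M$ and contained in finitely many planes of codimension $e$, and a locally Lipschitz retraction $\kappa$ of the cube minus $Z$ onto $M$, with
$$|D\kappa(y)|\le C/\operatorname{dist}(y,Z).$$

Take a cube that contains the unit neighborhood of $\Omega$. Choose $0<\rho<1$ with $4\rho<\operatorname{dist}(M,Z)$. Let $\vartheta$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $M$ and to $1$ within $3\rho$ of $Z$. Let $\zeta$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Draw $g$ from Haar measure, and independently draw $a$ uniformly from the ball of radius $\rho$. For $\epsilon<\rho$, define
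$$f(x)=\zeta\big(\operatorname{dist}(y,Z)/\epsilon\big)\,g\,\kappa(y),\qquad y=x+\vartheta(x)a,$$
with $f(x)=0$ when $y\in Z$. This is a Lipschitz map of $\Omega$. It equals $g$ on $M$, and $J_1(x)\le C/\operatorname{dist}(y,Z)$.

Call a step *bad* if $\operatorname{dist}(y,Z)\le\epsilon$. The point $y$ can lie within $\rho$ of $Z$ only when $\vartheta(x)=1$, and then $y$ has bounded density. Uniformly in $x$, therefore,
$$\mathbb E J_1^p\le C,\qquad \mathbb E[J_1^p;\text{bad}]\le C\epsilon^{e-p},\qquad \mathbb P(\text{bad})\le C\epsilon^e.$$
Choose $\epsilon$ so that the last two bounds are at most $1/2$.

A step that is not bad maps a neighborhood of $x$ into $M$, where all later layers act as isometries. Summing over the first such step gives $\sup_{L,x}\mathbb E J_L(x)^p<\infty$. Every input almost surely reaches $M$, and is then uniformly distributed on it. So the network is ergodic and $p$-stable with $U=\Omega$, and it transmits $M$ with its chordal metric. ∎

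## C Dense weights

We use Doob's theorem [23]: if a Markov kernel has a stationary probability and all its transition probabilities are mutually equivalent, then it converges to that probability in total variation from every starting point.

### C.1 Proof of Theorem 2

Let $\mathcal U$ be the set of all matrices of rank $k$ in $\mathbb F^{n\times k}$. For $X\in\mathcal U$, the law of $WX$ is equivalent to Lebesgue measure. By analyticity, $\phi(WX)\in U$ almost surely. In particular, Doob's theorem applies on $U$. The formula
$$D(X,Y)^p=\mathbb E\,D\big(\phi(WX),\phi(WY)\big)^p$$
extends $D$ to a continuous pseudometric on $\mathcal U$.

**Distances depend on linear relations.** Let $R(X,Y)\subset\mathbb F^k\times\mathbb F^k$ be the span of the paired rows of $X$ and $Y$. The law of $(WX,WY)$ is equivalent to Lebesgue measure on $R(X,Y)^n$.

Let $X,Y$ be independent samples from $\mu_0$. By Lemma 1(ii), $D(\phi(WX),\phi(WY))=D(X,Y)$ for almost every $W$. It follows that, almost surely,
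$$D(X',Y')=D(X,Y)\quad\text{whenever }X',Y'\in\mathcal U,\ R(X',Y')\subset R(X,Y). \tag{7}$$
When the spans are equal, this follows from the equivalence of the laws. The other cases follow by continuity, since $n\ge2k$.

**Removing irrelevant directions.** For a row vector $b$, put
$$\omega(b)=\sup\{D(X,X+vb): v\in\mathbb F^n,\ X,\,X+vb\in\mathcal U\}.$$
This function is lower semicontinuous and is unchanged by nonzero scalar multiplication. It is also subadditive, because a small perturbation of $X$ gives any intermediate matrix full rank.

Its zero set is therefore a subspace $\mathcal N$, and $\omega$ is constant on cosets of $\mathcal N$. By compactness of the unit sphere of $\mathcal N^\perp$, there is $\delta>0$ with $\omega>2\delta$ outside $\mathcal N$.

Let $\Pi:\mathbb F^k\to\mathbb F^{k'}$ be a linear surjection with kernel $\mathcal N$, applied to each row. Then $D(X,Y)=\bar D(\Pi X,\Pi Y)$ for a continuous $\bar D$ on matrices of rank $k'$. Since the network does not collapse, $k'\ge1$.

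Suppose that a pair satisfying (7) has $D(X,Y)\le\delta$. Let $(b,b')\in R(X,Y)$ with $b\in\mathcal N$. For generic $Y'$ and $v$, choose $X'$ so that the paired rows lie in $R(X,Y)$ and all four matrices below have full rank. Then
$$D(Y',Y'+vb')\le D(Y',X')+D(X',X'+vb)+D(X'+vb,Y'+vb')\le2\delta.$$
Hence $b'\in\mathcal N$. The same holds with the roles of $b$ and $b'$ reversed. Modulo $\mathcal N$, the relation $R(X,Y)$ is therefore the graph of an invertible map:
$$\Pi Y=(\Pi X)\,\gamma(X,Y),\qquad \gamma(X,Y)\in GL_{k'}(\mathbb F). \tag{8}$$
Since $M$ is connected, any two samples are joined by a finite chain of further samples with steps at most $\delta$. Thus (8) holds for almost every pair.

**The relations form a group.** For a subspace $R$, let $\mathcal T(R)$ be the span of the pairs $(\phi(z),\phi(z'))$ with $(z,z')\in R$. By analyticity, a proper subspace of $\mathcal T(R)$ has a null preimage in $R$. Since $n\ge2k$, almost surely
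$$R(f_1X,f_1Y)=\mathcal T(R(X,Y)). \tag{9}$$

Along the stationary chain, let $\alpha_l$ be the law of $R(x_l,Y)$ for $Y\sim\mu_l$. By (9), $\alpha_{l+1}=\mathcal T_*\alpha_l$. So $\alpha_0$ is determined by the arbitrarily remote past of the chain. Convergence in total variation makes this tail $\sigma$-field trivial, and $\alpha_0$ is deterministic.

The matrix $\gamma(X,Y)$ is a function of $R(X,Y)$. Its law $\beta$, given the layers and $X$, is therefore deterministic too. For three samples,
$$\gamma(X,Z)=\gamma(X,Y)\gamma(Y,Z).$$
Hence $\beta$ is invariant under left translation by $\beta$-almost every element. Its stabilizer $\Gamma$ is a closed subgroup that carries $\beta$ as a finite Haar measure, so $\Gamma$ is compact. Moreover, $\Pi_*\mu_0$ is uniform on the orbit $(\Pi X)\Gamma$.

By (7) and continuity, $\bar D(Z,Z\gamma)$ is independent of $Z$ for each $\gamma\in\Gamma$. The elements for which it vanishes form a closed subgroup, and $M$ is the quotient of $\Gamma$ by this subgroup. By the last assertion of Lemma 3, the quotient map is injective on a set of full measure. The subgroup is therefore trivial. So $M$ is homeomorphic to $\Gamma$, which is consequently connected and nontrivial.

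**Equivariance.** Both projections of $R(X,Y)$ are onto $\mathbb F^k$. Their kernels have equal dimension and so have a common complement, which is the graph of some $A\in GL_k(\mathbb F)$. By (8) and (9), equation (4) holds for this $A$ and for $\gamma=\gamma(f_1X,f_1Y)$.

This $\gamma$ has law $\beta$. The elements of $\Gamma$ that satisfy (4) for some $A$ thus form a subgroup of full Haar measure, which must be all of $\Gamma$.

Finally, a nontrivial compact connected Lie group has $\pi_1\ne0$ or $\pi_3\ne0$ [24]. Theorem 1(c) gives $p<4$. ∎

### C.2 Proof of the Corollary

Doob's theorem gives ergodicity. Suppose that (1) holds for some $p>1$.

For $X$ in a compact subset of $U$, the measure $\mathbb E[\|W\|^p;\,WX\in dZ]$ has density at most $Ce^{-c|Z|^2}$. The map $\phi$ is injective and $1$-Lipschitz, and its Jacobian determinant is at least $ce^{-C|Z|}$. The image of this measure under $\phi$ therefore has bounded density. Applying (1) to the layers after the first gives the local bound, so the network is $p$-stable.

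Let $\mathsf U$ be the unitary group of $\mathbb F^k$. It commutes with the layers. It preserves $\nu$ by uniqueness, and hence preserves $\mu_0$. For $A\in\mathsf U$ with $A\ne I$,
$$D(X,XA)^p=\int|Y-YA|^p\,d\nu(Y)>0,$$
so the network does not collapse.

The proper subspace $\mathcal N$ is $\mathsf U$-invariant and is therefore zero. We may take $\Pi$ to be the identity, and then $\Gamma\supset\mathsf U$. Since $\mathsf U$ is a maximal compact subgroup, $\Gamma=\mathsf U$.

Now $O(k)$ is disconnected, $\pi_1(U(k))\ne0$ and $\pi_3(Sp(k))\ne0$. Theorem 1 gives the three thresholds. ∎

## D Proof of Theorem 3

Fix $p<a<b<r$. Take $\lambda\ge1$ and $\eta\sqrt n<1$. Constants $C,c$ do not depend on $\lambda$ or $\eta$. For $x\ne0$, let $\bar x$ be the mean of its entries, and put
$$\rho=\lambda|\bar x|,\qquad \tau=\eta|x|,\qquad s=\rho+\tau\le2\lambda.$$
The preactivation is $z=\lambda\bar x\,\mathbf 1+\tau\zeta$, where $\zeta$ is standard Gaussian. Primes denote values after one layer.

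**The mean is rarely small.** For $\eta$ small in terms of $\lambda$, we claim that
$$\mathbb P(|\bar x'|\le t)\le C\big(t/\min(s,1)\big)^r. \tag{10}$$
The lower bound on the Jacobian determinant of $\phi$ shows that $\phi(z_1)$ has density at most $C\tau^{-r}e^{C\rho}$. Conditioning on the other entries bounds the probability by $C(t/\tau)^re^{C\rho}$. This proves (10) when $\rho\le\tau$.

Otherwise put $\rho_1=\min(\rho,1)$. The claim is trivial for $t\ge\frac12\tanh\rho$. For smaller $t$, the event forces $|\zeta|\ge c\rho_1/\tau$. On that region, compare the Gaussian density with one of twice the variance. The same argument gives the bound
$$C(t/\tau)^r\exp\big(C\rho-c\rho_1^2/\tau^2\big).$$
This is at most $C(t/\rho)^r$ if $\rho\le1$. It is at most $t^r$ if $1<\rho\le\lambda$ and $\eta$ is small enough. This proves (10).

Since $s'\ge\lambda|\bar x'|$ and $b<r$, we obtain
$$\mathbb E\,s'^{-b}\le C\big(\lambda\min(s,1)\big)^{-b}. \tag{11}$$
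For large $\lambda$, it follows that $\mathbb E s'^{-b}\le\frac12(s^{-b}+1)$. The chain is therefore tight in $U=\Omega\setminus\{0\}$ and has a stationary law there. By Doob's theorem, it is ergodic.

**Contraction transverse to the orbit.** We have $\|D\phi(z_i)\|\le2/(1+|z_i|)$ and $1+\rho\le(1+|z_i|)(1+|\zeta_i|)$. Hence
$$\|Df(x)\|\le C(1+\|\Xi\|)^2\,\frac{\lambda}{\max(s,1)}.$$
Hölder's inequality and (11) give
$$\mathbb E\big[\|Df(x)\|^p s'^{-a}\big]\le C\Big(\frac{\max(s,1)}{\lambda}\Big)^{a-p}s^{-a}. \tag{12}$$
Choose $c_0>0$ so that $Cc_0^{a-p}\le1/2$, and take $\lambda\ge2/c_0$. The right side of (12) is then at most $s^{-a}/2$ whenever $s\le c_0\lambda$.

The tangent space to the symmetry orbit at $x$ is $\{xq:\operatorname{Re}q=0\}$. Let $D^\perp f(x)$ be $Df(x)$ followed by the projection orthogonal to the orbit at $f(x)$.

If $s>c_0\lambda$, then $\rho\ge c_0\lambda/2$. At $\eta=0$, only the radial derivative of $\phi$ survives the projection, so
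$$\|D^\perp f(x)\|\le\lambda\operatorname{sech}^2(c_0\lambda/2).$$
Fix $\lambda$ and a finite moment order. By compactness and dominated convergence, the corresponding norm of $\|D^\perp f(x)\|$ is at most twice this value for small $\eta$, uniformly on $\{\rho\ge c_0\lambda/2\}$.

This value tends to zero as $\lambda\to\infty$. Using Hölder's inequality, (11) and $s\le2\lambda$, we conclude that for large $\lambda$ and small $\eta$,
$$\mathbb E\big[\|D^\perp f(x)\|^ps'^{-a}\big]\le\tfrac12s^{-a}\qquad\text{for all }x\ne0. \tag{13}$$

**The full Jacobian.** Along a trajectory, decompose a tangent vector as $v_l=x_lq_l+v_l^\perp$, with $\operatorname{Re}q_l=0$ and $v_l^\perp$ orthogonal to the orbit. Equivariance gives $Df(x)(xq)=f(x)q$. Therefore
$$v_{l+1}^\perp=D^\perp f_{l+1}(x_l)\,v_l^\perp,\qquad |q_{l+1}-q_l|\le\frac{\|Df_{l+1}(x_l)\|\,|v_l^\perp|}{|x_{l+1}|}.$$
By (13),
$$\mathbb E\big[|v_l^\perp|^ps(x_l)^{-a}\big]\le2^{-l}|v_0|^ps(x_0)^{-a}.$$
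Also $|x|^{-p}\le C_\lambda s(x)^{-a}$. Together with (12), this gives
$$\mathbb E|q_{l+1}-q_l|^p\le C_\lambda2^{-l}|v_0|^ps(x_0)^{-a}.$$

Sum these increments in $L^p$, use $|q_0|\le|v_0|/|x_0|$, and let $v_0$ run over a basis. We obtain
$$\sup_L\mathbb E J_L(x)^p\le C_\lambda\big(\lambda|\bar x|+\eta|x|\big)^{-a}.$$
The right side is locally bounded on $U$. It is integrable on $\Omega$ because $a<r$. So the network is $p$-stable. By Section C.2, it transmits the group of unit elements of $\mathbb F$, which is $S^{r-1}$. ∎
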